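\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\matel}[3]{\langle #1|#2|#3\rangle}
\newcommand{\qbra}[1]{[\![#1]\!]}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\qdist}{\mathrm{qdist}}
\newcommand{\CWS}{\mathrm{CWS}}
\newcommand{\pname}[1]{\textnormal{\textsc{#1}}}
\newcommand{\MD}{\pname{MinDist}}
\newcommand{\GMD}{\pname{GapDist}}
\newcommand{\GAMD}{\pname{GapAddDist}}
\newcommand{\QMD}{\pname{QMinDist}}
\newcommand{\GQMD}{\pname{GapQDist}}
\newcommand{\GAQMD}{\pname{GapAddQDist}}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\title{A short proof that the minimum distance problem\\ of quantum codes is hard}
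\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kapshikar and Kundu showed that the minimum distance problem for stabilizer
codes is NP-complete. They also showed that approximating the distance of an
$N$-qubit code within a constant factor, or within an additive $\tau\sqrt N$
for some constant $\tau>0$, is NP-hard under randomized reductions, and that
all three problems stay hard for non-degenerate codes. We give a short proof
of this theorem. Like the original, it starts from the hardness of the
classical problems. We encode a classical word $c$ as the uniform
superposition of the strings $c+b$, where $b$ runs over a Reed--Solomon code
written in binary. The computation of one matrix element shows that this turns
every non-zero binary $[n,k,d]$ code into a non-degenerate
$\qbra{3n\lceil\log_2 3n\rceil,k,d}$ CSS code. The reduction is deterministic
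and gives an additive gap of order $N/\log N$. Its analysis needs only
polynomial interpolation and the definition of quantum distance.
\end{abstract}

\section{Introduction}

Quantum error correction has drawn on classical coding theory ever since Shor
built his nine-qubit code from repetition codes~\cite{Sho95}. The CSS
construction of Calderbank, Shor and Steane~\cite{CS96,Ste96} starts from a
nested pair of linear codes. The codeword stabilized (CWS)
construction~\cite{CSSZ09} starts from one code and a graph. When the classical
ingredients are linear, both produce stabilizer codes in the sense of
Gottesman~\cite{Got97}. One therefore expects computational problems about
classical codes to pass their hardness on to quantum codes.

\paragraph{Hardness of the minimum distance problem.}
Vardy~\cite{Var97} proved that the classical problem is NP-complete, and Dumer,
Micciancio and Sudan~\cite{DMS03} proved that it is hard to approximate.
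Carrying these results over takes some care. A classical code placed directly
on qubits has no protection against phase errors. Concatenating with a long
repetition code supplies that protection, but it creates stabilizers of weight
two, which make the code degenerate once its distance exceeds two.

Kapshikar and Kundu~\cite{KK23} gave the first proof of quantum hardness, and
it covers non-degenerate codes. They pad the classical code with zeros and form
a CWS code with the polarity graph of a projective plane. Their analysis uses
the CWS error detection criterion, a bound on the graph state distance of
4-cycle free graphs (proved by case analysis and induction), and a second
weight estimate for the remaining errors. They reach CSS codes through a
further transformation from~\cite{BTL10}.

We know of three later approaches. Grigorescu, Jha and Samperton~\cite{GJS25}
take the hypergraph product with a repetition code. Their argument is brief,
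but it relies on the Tillich--Z\'emor distance theorem~\cite{TZ14} and, as they
point out, it does not give non-degeneracy. Kapshikar~\cite{Kap26} obtains a
linear additive gap from random graphs. His reduction can err on
\pname{No} instances, and he derandomizes it under a circuit hypothesis.
Ostrovsky~\cite{Ost26} obtains a linear gap deterministically, for
non-degenerate CSS codes. He converts the algebraic-geometry codes
of~\cite{Shp09}, in two steps, into self-dual ``host'' codes of large distance.
He then embeds a doubled copy of the input code, takes as checks the host words
orthogonal to that copy, and determines the short words in the dual of the
check space.

\subsection{Our results and proof overview}

We prove the following theorem, which contains the main theorem
of~\cite{KK23}.

\begin{theorem}[Informal]\label{thm:informal}
The minimum distance problem for stabilizer codes is NP-complete. For codes on
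$N$ qubits, it is NP-hard to approximate the distance within any constant
factor. For some constant $\tau>0$, it is also NP-hard to approximate it within
an additive $\tau\sqrt N$, or even $\tau N/\log_2N$. Each hardness statement
holds under the promise that the code is non-degenerate.
\end{theorem}

The idea is to hide a classical word under a superposition of masks.

\begin{definition}\label{def:mask}
Let $N\ge n\ge1$. A linear code $B\subseteq\F_2^N$ is an \emph{$n$-mask} if
\begin{enumerate}
\item[(M1)] every non-zero word of $B$ has weight greater than $2n$, and
\item[(M2)] any $n$ coordinates of a uniformly random word of $B$ are
independent uniform bits.
\end{enumerate}
We regard $c\in\F_2^n$ as a word of length $N$ by putting $N-n$ zeros in front
of it, and we set
\[
\ket{\psi_c}=\frac1{\sqrt{|B|}}\sum_{b\in B}\ket{c+b}.
\]
\end{definition}

Evaluating the polynomials of degree less than $n$ at $3n$ points, and writing
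the values in binary, gives an $n$-mask. The following lemma says that the only
light errors with a non-zero matrix element between masked states are the
classical bit flips.

\begin{lemma}\label{lem:main}
Let $B$ be an $n$-mask, let $c,c'\in\F_2^n$, and let $X(x)Z(z)$ be a Pauli
operator of weight at most $n$. Then
\[
\matel{\psi_{c'}}{X(x)Z(z)}{\psi_c}=
\begin{cases}1&\text{if $x=c+c'$ and $z=0$,}\\ 0&\text{otherwise.}\end{cases}
\]
\end{lemma}

Quantum distance and degeneracy are defined by exactly these matrix elements.
So one can read off from the lemma that the states $\ket{\psi_c}$, for $c$ in a
non-zero code $C$, span a non-degenerate code with the same distance as $C$.

The closest earlier argument is Ostrovsky's. Our use of (M1) is his weight
separation between a short input word and a heavy host word
\cite[Section~3.1]{Ost26}, and padding with zeros goes back to~\cite{KK23}. The
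simplification is that the mask need not be self-dual or satisfy any
orthogonality relation. This removes the construction of a self-dual host, the
doubling and the analysis of dual codes, and it lets a plain Reed--Solomon code
do the job. Ostrovsky's machinery also yields results that we do not reprove,
such as hardness for self-dual codes and for graph states.

The states themselves are familiar. Superpositions of polynomials appear in
\cite{AB97,CGL99}, and binary expansions of Reed--Solomon codes are used for
quantum codes in~\cite{GGB99}. The case $c=c'=0$ of Lemma~\ref{lem:main} is the
known construction of uniform states from codes with large distance and dual
distance; see \cite[Theorem~5]{FJXY15}.

\subsubsection*{Organization of the paper}
Section~\ref{sec:prelim} fixes definitions and recalls the classical hardness
results. Section~\ref{sec:matel} proves Lemma~\ref{lem:main}.
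Section~\ref{sec:hard} constructs the mask and proves the formal version of
Theorem~\ref{thm:informal}, first for codes given by stabilizer generators and
then for the CWS input used in~\cite{KK23}. It ends with an optional change of
mask that recovers the linear gap.

\section{Preliminaries}\label{sec:prelim}

\subsection{Classical codes}
An $[n,k,d]$ code is a $k$-dimensional subspace $C\subseteq\F_2^n$ whose
lightest non-zero word has Hamming weight $d=\dist(C)$. Whenever we speak of
distance we assume $k\ge1$, so that $1\le d\le n$. We write $C(H)$ for the
kernel of a parity check matrix $H$, and $C^\perp$ for the dual of $C$.

\subsection{Quantum codes}
For $x,z\in\F_2^N$, the Pauli operator $X(x)Z(z)$ acts on $N$ qubits by
\[
X(x)Z(z)\ket v=(-1)^{z\cdot v}\ket{v+x}.
\]
Its weight is the number of positions at which $x$ or $z$ is non-zero. Let $Q$
be a subspace of $(\mathbb C^2)^{\otimes N}$ with orthonormal basis
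$\{\ket{\phi_i}\}$. It \emph{detects} a Pauli operator $E$ if there is a scalar
$f(E)$ such that
\begin{equation}\label{eq:KL}
\matel{\phi_i}{E}{\phi_j}=f(E)\,\delta_{ij}\qquad\text{for all }i,j.
\end{equation}
This is the Knill--Laflamme condition~\cite{KL97}. The \emph{distance}
$\qdist(Q)$ is the least weight of a Pauli operator that $Q$ does not detect.
The code is \emph{non-degenerate} if $f(E)=0$ for every Pauli operator $E\ne I$
of weight less than $\qdist(Q)$. These are the definitions used in~\cite{KK23}.

\subsubsection{Stabilizer and CSS codes}
A \emph{stabilizer code} is the non-zero common $+1$ eigenspace of a list of
commuting Pauli operators (with phases), called its generators. It is a
\emph{CSS code} if each generator has the form $X(x)$ or $Z(z)$. We write
$\qbra{N,k,d}$ for such a code on $N$ qubits with dimension $2^k$ and distance
$d$. A Pauli operator is undetected exactly when it commutes with all the
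generators and is not, up to a phase, a product of them~\cite{Got97}. We use
this criterion only for membership in NP.

\subsubsection{CWS codes}
For a simple graph $G$ on $N$ vertices with adjacency matrix $A_G$, the graph
state is
\[
\ket G=2^{-N/2}\sum_{v\in\F_2^N}(-1)^{e(v)}\ket v,
\]
where $e(v)$ counts the edges with both ends in the support of $v$. For a code
$C(H)$ of length $N$, the code $\CWS(G,C(H))$ is the span of the states
$Z(c)\ket G$ with $c\in C(H)$. It is a stabilizer code whose generators are, up
to sign, $X(h)Z(A_Gh)$ for the rows $h$ of $H$~\cite{CSSZ09}.

\subsection{The minimum distance problem}

Let $\gamma\ge1$ and $\tau>0$ be constants, and let $g$ be a non-negative
function.

\begin{problem}[Classical minimum distance problems]\leavevmode

\begin{tabular}{lll}
\textsc{Instance:}&\multicolumn{2}{l}{A matrix $H\in\F_2^{(n-k)\times n}$ and an integer $t>0$.}\\
\textsc{Yes:}&$\dist(C(H))\le t$.&\\
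\textsc{No:}&$\dist(C(H))>t$&for $\MD$,\\
&$\dist(C(H))>\gamma t$&for $\GMD_\gamma$,\\
&$\dist(C(H))>t+\tau n$&for $\GAMD_\tau$.
\end{tabular}
\end{problem}

\begin{fact}[\cite{Var97,DMS03,CW12,AK14}]\label{fact:classical}
The following are NP-hard under deterministic polynomial-time many-one
reductions: $\MD$; $\GMD_\gamma$ for every $\gamma\ge1$; and $\GAMD_{\tau_0}$
for some $\tau_0>0$.
\end{fact}

The exact statement is Vardy's. The two gap statements were first proved under
reverse unfaithful randomized (RUR) reductions
\cite[Theorems~22 and~32]{DMS03}, which is the form used in~\cite{KK23}. Cheng
and Wan~\cite{CW12} derandomized the multiplicative one. For the additive one,
\cite[Theorem~1.1]{AK14} gives an $\varepsilon>0$ such that
$\GMD_{1+\varepsilon}$ is NP-hard, deterministically, on codes of distance
$d\ge\varepsilon n$. A \pname{No} instance of that problem has
$d-t>\varepsilon d/(1+\varepsilon)\ge\varepsilon^2n/(1+\varepsilon)$.

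\begin{problem}[Quantum minimum distance problems]\leavevmode

\begin{tabular}{lll}
\textsc{Instance:}&\multicolumn{2}{l}{Generators of a stabilizer code $Q$ on $N$ qubits and an integer $t>0$.}\\
\textsc{Yes:}&$\qdist(Q)\le t$.&\\
\textsc{No:}&$\qdist(Q)>t$&for $\QMD$,\\
&$\qdist(Q)>\gamma t$&for $\GQMD_\gamma$,\\
&$\qdist(Q)>t+g(N)$&for $\GAQMD_g$.
\end{tabular}
\end{problem}

The additive problem of~\cite{KK23} is the case $g(N)=\tau\sqrt N$.

\section{Matrix elements between masked states}\label{sec:matel}

Property (M1) deals with the $X$ part of an error, and (M2) with the $Z$ part.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
By definition,
\[
\matel{\psi_{c'}}{X(x)Z(z)}{\psi_c}
=\frac1{|B|}\sum_{b,b'\in B}(-1)^{z\cdot(c+b)}\,\langle c'+b'\,|\,c+b+x\rangle .
\]
A term is non-zero only if $b+b'=x+(c+c')$. Both $x$ and $c+c'$ have weight at
most $n$, so (M1) then forces $b=b'$ and $x=c+c'$. Thus the matrix element
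vanishes unless $x=c+c'$, in which case it equals
\[
(-1)^{z\cdot c}\,\frac1{|B|}\sum_{b\in B}(-1)^{z\cdot b}.
\]
This is $1$ if $z=0$. If $z\ne0$, then $z\cdot b$ is the parity of between $1$
and $n$ coordinates of $b$. By (M2) this parity is a uniform bit, so the sum
is~$0$.
\end{proof}

\section{NP-hardness of the quantum problems}\label{sec:hard}

We first construct a mask, and then apply it to the words of the input code.

\begin{lemma}\label{lem:mask}
For every $n\ge1$, a basis of an $n$-mask of length
$N=3n\lceil\log_23n\rceil$ can be computed deterministically in time
polynomial in $n$.
\end{lemma}

\begin{proof}
Let $s=\lceil\log_23n\rceil$. Since $2^s<6n$, we can construct the field
$\F_{2^s}$ by searching exhaustively for an irreducible polynomial. Write its
elements as blocks of $s$ bits, using a basis over $\F_2$. Choose distinct
$\alpha_1,\dots,\alpha_{3n}\in\F_{2^s}$ and take the Reed--Solomon
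code~\cite{RS60}
\[
B=\bigl\{(p(\alpha_1),\dots,p(\alpha_{3n})) : p\in\F_{2^s}[T],\ \deg p<n\bigr\}
\subseteq\F_2^{3ns}.
\]
A non-zero $p$ has fewer than $n$ roots, so more than $2n$ of its blocks are
non-zero. This gives (M1). Any $n$ coordinates lie within some $n$ blocks, and
by interpolation each assignment to those blocks comes from exactly one $p$.
This gives (M2). A basis of $B$ comes from the polynomials $\beta T^j$, where
$0\le j<n$ and $\beta$ runs over the basis of the field.
\end{proof}

\begin{theorem}\label{thm:main}
$\QMD$ is NP-complete, and $\GQMD_\gamma$ is NP-hard for every $\gamma\ge1$.
There is a $\tau>0$ such that $\GAQMD_g$ is NP-hard for $g(N)=\tau\sqrt N$ and
for $g(N)=\tau N/\log_2N$. Each hardness statement holds under deterministic
polynomial-time many-one reductions, and under the promise that the input is a
non-degenerate CSS code.
\end{theorem}

\begin{proof}
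Let $(H,t)$ be a classical instance, where $C=C(H)$ is an $[n,k,d]$ code. Take
the $n$-mask $B$ of Lemma~\ref{lem:mask} and output $(Q,t)$, where
\[
Q=\operatorname{span}\{\ket{\psi_c}:c\in C\}.
\]

\emph{Generators.} The space $Q$ consists of the vectors whose amplitudes are
constant on each coset of $B$ and vanish outside $B+C$. The first condition
says that the vector is fixed by $X(b)$ for all $b\in B$. The second says that
it is fixed by $Z(z)$ for all $z\in(B+C)^\perp$. These operators commute, so
$Q$ is a CSS code, and Gaussian elimination finds its generators in polynomial
time.

\emph{Distance and non-degeneracy.} Lemma~\ref{lem:main}, applied to the
identity, shows that the states $\ket{\psi_c}$ are orthonormal. Let
$E=X(x)Z(z)\ne I$ have weight less than $d$, and recall that $d\le n$. If
$\matel{\psi_{c'}}{E}{\psi_c}\ne0$ for some $c,c'\in C$, the lemma gives $z=0$
and $x=c+c'\in C$. Then $x$ is a non-zero codeword of weight less than $d$,
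which is impossible. So $E$ satisfies~\eqref{eq:KL} with $f(E)=0$. On the other
hand, if $c\in C$ has weight $d$, then $\matel{\psi_c}{X(c)}{\psi_0}=1$, so
$X(c)$ violates~\eqref{eq:KL}. Hence $Q$ is a non-degenerate $\qbra{N,k,d}$
code.

\emph{Hardness.} The reduction changes neither the distance nor the threshold.
It therefore reduces $\MD$ to $\QMD$, and $\GMD_\gamma$ to $\GQMD_\gamma$. For
the additive problem, write $N=3ns$ with $s=\lceil\log_23n\rceil$. We have
$2\le s\le3n$ and $2^s<6n\le N$, so
\[
n\ge\frac{\sqrt N}{3}\qquad\text{and}\qquad n\ge\frac{N}{3\log_2N}.
\]
With $\tau=\tau_0/3$, the inequality $d>t+\tau_0n$ thus implies $d>t+g(N)$ for
both choices of $g$. All the hardness claims now follow from
Fact~\ref{fact:classical}.

\emph{Membership in NP.} A witness for $\QMD$ is a Pauli operator of weight at
most $t$ that commutes with the generators and is not, up to a phase, a product
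of them. Linear algebra over $\F_2$ checks both conditions.
\end{proof}

If we use only the classical results that~\cite{KK23} use, namely
\cite{Var97,DMS03}, the same proof gives the gap statements under RUR
reductions, as stated there. The error probability is that of~\cite{DMS03},
because our step uses no randomness.

\subsection{The CWS representation}

The formal problems in~\cite{KK23} take a graph and a parity check matrix as
input. Our code can be put in this form by the standard equivalence between
CSS states and bipartite graph states~\cite{CL07}; compare also
\cite[proof of Theorem~2]{GJS25}. We include the calculation.

\begin{cor}\label{cor:cws}
Theorem~\ref{thm:main} also holds when the input code is $\CWS(G,C(H'))$, given
by the pair $(G,H')$, with ``non-degenerate code'' in place of ``non-degenerate
CSS code''.
\end{cor}

\begin{proof}
Generators can be computed from $(G,H')$, so the exact problem is in NP. For
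hardness, keep the notation of the previous proof and let $r=\dim B$. By (M1),
no non-zero word of $B$ is supported on the last $n$ coordinates. Row reduction
of a basis of $B$ therefore puts all $r$ pivots among the first $N-n$
coordinates. After permuting those coordinates, we have
$B=\{(u,Mu):u\in\F_2^r\}$ for a matrix $M$, and each padded word has the form
$c=(0^r,\tilde c)$. Up to normalization, Hadamard gates on the last $N-r$
qubits map $\ket{\psi_c}$ as follows:
\[
\sum_u\ket{u,\,Mu+\tilde c}\ \longmapsto\
\sum_{u,w}(-1)^{w\cdot\tilde c}\,(-1)^{w\cdot Mu}\ket{u,w}.
\]
The right side is proportional to $Z(c)\ket G$, where $G$ is the bipartite
graph with biadjacency matrix $M$. So $Q$ becomes $\CWS(G,C(H'))$, where $H'$
is the block diagonal matrix $I_{N-n}\oplus H$. Conjugation by qubit
permutations and Hadamard gates permutes the Pauli operators of each weight, up
to sign. It therefore preserves distance and non-degeneracy, and the reduction
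can output $(G,H',t)$.
\end{proof}

This completes the proof of the theorem of Kapshikar and Kundu, in both input
formats, together with its corollary for CSS codes.

\subsection{A linear additive gap}

A shorter mask gives a larger gap. The following result, which was not used
above, removes the logarithm.

\begin{fact}[{Shpilka and Guruswami \cite[Theorem~4]{Shp09}; see also \cite[Theorem~11]{Ost26}}]\label{fact:SG}
For every $j\ge1$ there is a binary linear code $B$ of length
$N_j=42\cdot8^{j+1}$ such that $\dist(B)$ and $\dist(B^\perp)$ are both at least
$N_j/30$. A basis can be computed deterministically in time polynomial
in~$N_j$.
\end{fact}

\begin{cor}\label{cor:linear}
Every binary $[n,k,d]$ code with $k\ge1$ can be mapped in deterministic
polynomial time to a non-degenerate $\qbra{O(n),k,d}$ CSS code. Consequently,
Theorem~\ref{thm:main} and Corollary~\ref{cor:cws} also hold with
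$g(N)=\tau N$, for some $\tau>0$.
\end{cor}

\begin{proof}
Take $B$ from Fact~\ref{fact:SG}, for the least $j$ with $N_j>60n$. Then
$N_j=O(n)$ and (M1) holds. Since $\dist(B^\perp)>n$, any $n$ coordinates are
linearly independent functions on $B$, which gives (M2). Apart from the
estimate of $N$, the two proofs above used only these properties of $B$ and the
computability of a basis. Now $\tau_0n=\Omega(N)$.
\end{proof}

Hardness with a linear gap is due to Ostrovsky~\cite{Ost26}, who brought
Fact~\ref{fact:SG} to this problem, and, under randomized reductions, to
Kapshikar~\cite{Kap26}. Their CSS codes have $2k$ logical qubits.
Corollary~\ref{cor:linear} keeps $k$, as asked for in
\cite[Section~1.3]{Kap26}.

\section{Conclusion}

Masking with a Reed--Solomon code turns a non-zero binary linear code into a
non-degenerate CSS code with the same distance, and with one logical qubit for
each message bit. The hardness of the classical minimum distance problem, exact
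or approximate, passes directly to quantum codes.

The elementary mask costs a logarithmic factor in length, and the mask that
avoids this cost comes from algebraic geometry. We leave open whether an
$n$-mask of length $O(n)$ can be constructed deterministically by an argument
as simple as that of Lemma~\ref{lem:mask}. Also, by Lemma~\ref{lem:main}, every
non-identity stabilizer of our codes has weight greater than $n$, so the
reduction says nothing about codes with sparse checks.

\end{document}
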